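# Transporting uncertain curves:

Claude

*Autonomous unpublished manuscript*

# Universal and Gaussian couplings for Wasserstein metrics in every norm

## Abstract

The Wasserstein geometry of Gaussian processes (GPs) rests on one special case: quadratic cost, with curves compared in $L^2$. We study what remains for other costs and norms. First, we prove that any random curve can be coupled with any GP by a *single* coupling that is optimal, up to an absolute constant, for all $p$-Wasserstein metrics at once, $1\le p\le\infty$. This holds in every separable Banach space, for all convex increasing costs, and with any log-concave measure in place of the GP. Second, we determine the norms for which two GPs can always be coupled near-optimally by a *jointly Gaussian* pair: they are exactly the $K$-convex norms. This gives a Procrustes formula for Wasserstein distances, up to constants, in $L^q$ for $1<q<\infty$. In the supremum norm on $d$ points, Gaussian couplings can lose a factor of order $\sqrt{\log d}$, and no more.

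## 1 Introduction

*Gaussian processes* (GPs) describe a curve together with its uncertainty. Mallasto and Feragen [13] proposed to analyze populations of such curves with the 2-Wasserstein metric over $L^2$. Their framework is computable because the optimal coupling of two GPs can be taken jointly Gaussian, which reduces the distance to a formula in the means and covariances [9].

Their own application to brain tracts shows why one wants more. A surgeon is concerned with the largest deviation along a tract, which calls for the supremum norm, and with rare large errors, which call for a large exponent $p$. Two difficulties then appear. Each $p$ has its own optimal coupling, and for general measures these are incompatible: a coupling with a good worst-case displacement may be forced to have a very poor average one (see Sec. 4). Moreover, nothing guarantees that Gaussian couplings remain competitive.

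We resolve both issues up to constant factors. **We contribute** i) a proof that whenever one marginal is Gaussian, or merely log-concave, one coupling serves all Wasserstein metrics, with a constant independent of the measures, the norm and the dimension (Theorem 2); and ii) a characterization of the norms in which Gaussian couplings are near-optimal, with the order of the loss (Theorem 10).

**Related work.** Quadratic transport between Gaussian measures on a Hilbert space is well understood [9, 13, 14], including the degenerate case [22]. Known comparisons between different $W_p$, for instance for log-concave measures [16] or densities bounded below [4], depend on the dimension. They also compare optimal values, without producing a common coupling. A common optimal coupling exists on the real line, namely the monotone one. For random points in the plane, Talagrand asks for a matching whose mean and maximal lengths both have the optimal order, when motivating his ultimate matching conjecture [20]. We know of no earlier version of Theorem 2 or Theorem 10.

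Several ingredients have antecedents. Lemma 4 is a form of McCann's displacement convexity [15], known for non-Euclidean norms [5, 17, 21]. Lemma 5 is a Lusin-type approximation; see [1] for Gaussian versions in $L^p$, $p>1$. We use it in the spirit of real interpolation between Sobolev spaces [6], from which we also borrow the lacunary choice of scales. Prop. 6 uses ideas of Loeper [12] and Peyre [18], and Kuwada's Hopf–Lax argument [11]. The link between $K$-convexity and lifting Gaussian vectors from quotient spaces is classical [7, 19]. We show that optimal transport between GPs detects it.

**Structure.** Sec. 2 fixes notation and states the results we cite. Sec. 3 contains the two main theorems and their proofs. Sec. 4 gives examples, and Sec. 5 lists what remains open.

## 2 Prerequisites

**Gaussian processes and measures.** Throughout, $(E,\|\cdot\|)$ is a separable real Banach space with dual norm $\|\cdot\|_*$, and $|\cdot|$ is a Euclidean norm. For a random vector $Z$ we write $\|Z\|_{L^p}=(\mathbb E\|Z\|^p)^{1/p}$. We denote by $\kappa_p$ the $L^p$ norm of a standard normal variable, and set $p'=p/(p-1)$.

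We identify a GP with paths in $E$ with a Gaussian measure on $E$, possibly degenerate. Its norm has all exponential moments, by Fernique's theorem. A centered GP is the law of $Ag=\sum_i g_iAe_i$, where $A\colon\ell_2\to E$ is a bounded operator, $g=(g_i)$ is a sequence of independent standard normals, and the series converges in every $L^p$, $p<\infty$ [3]. We call $A$ a *factor* and put $N_p(A)=\|Ag\|_{L^p}$. For bounded $T$ on $\ell_2$, the series $ATg$ converges as well, and [10, Ch. 9]

$$N_p(AT)\le\|T\|\,N_p(A).\tag{1}$$

If $U$ is orthogonal, then $AUg$ has the law of $Ag$. By re-indexing, we always take factors that vanish on $e_i$ for even $i$.

**Log-concave measures.** A probability measure on $E$ is *log-concave* if each of its continuous linear images in $\mathbb R^d$ has a density $e^{-V}$ on some affine subspace, with $V$ convex and possibly infinite. Examples are GPs, and GPs conditioned on a convex set of positive probability.

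**The Wasserstein metrics.** Let $\mathcal P_1(E)$ be the probability measures with finite first moment. A *coupling* of $\mu$ and $\nu$ is a pair $(X,Y)$ with $X\sim\mu$ and $Y\sim\nu$, and its law is a *plan*. For $1\le p\le\infty$, the distance $W_p(\mu,\nu)$ is the infimum of $\|X-Y\|_{L^p}$ over all couplings.

We use the following facts from [21, Ch. 1, 4, 5]. Plans with given marginals form a weakly compact set. Plans sharing a marginal can be glued, and we enlarge probability spaces for this purpose without comment. For a lower semicontinuous cost $c$ with values in $[0,\infty]$,

$$\min\mathbb E\,c(X,Y)=\sup\Big\{\int f\,d\nu-\int\psi\,d\mu\ :\ f(y)-\psi(x)\le c(x,y)\Big\}.\tag{2}$$

Here $f,\psi$ are bounded and continuous, and by monotone approximation they may be taken Lipschitz. Finally, $W_1(\mu,\nu)$ is the supremum of $\int f\,d(\mu-\nu)$ over 1-Lipschitz $f$.

**$K$-convexity.** For $1<p<\infty$, let $K_p(E)$ be the least constant such that

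$$\Big\|\sum_{i=1}^n g_i\,\mathbb E[g_iZ]\Big\|_{L^p}\le K_p(E)\,\|Z\|_{L^p}\tag{3}$$

for all $n$ and all $E$-valued $Z\in L^p$ defined jointly with $g$. Its finiteness does not depend on $p$, and $E$ is *$K$-convex* if it is finite. By Pisier's theorem [19], [10, Sec. 7.4], $E$ fails to be $K$-convex if and only if it has a subspace 2-isomorphic to $\ell_1^d$ for every $d$. The spaces $L^q$ and the Sobolev spaces $W^{k,q}$ are $K$-convex for $1<q<\infty$, while $L^1[0,1]$ and $C[0,1]$ are not.

## 3 Wasserstein metrics for GPs in every norm

We first ask for one coupling that serves all costs.

**Definition 1.** *A coupling $(X,Y)$ of $\mu$ and $\nu$ is $C$-universal if*

$$\mathbb E\,\phi(\|X-Y\|)\le\mathbb E\,\phi(C\|X'-Y'\|)$$

*for every coupling $(X',Y')$ of $\mu$ and $\nu$, and every convex non-decreasing $\phi\colon[0,\infty)\to[0,\infty)$.*

Our first main theorem will be deduced from Prop. 7.

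**Theorem 2.** *Let $\mu,\nu\in\mathcal P_1(E)$, with $\nu$ log-concave. Then $\mu$ and $\nu$ have a $C_0$-universal coupling, where $C_0=173^2$.*

**Remark 3.** *The choices $\phi(u)=u^p$ and $\phi(u)=(u-r)_+$ show that this coupling satisfies $\|X-Y\|_{L^p}\le C_0W_p(\mu,\nu)$ for all $1\le p\le\infty$. Hölder's inequality therefore passes to Wasserstein metrics:*

$$W_p(\mu,\nu)\le C_0\,W_{p_0}(\mu,\nu)^{1-\vartheta}\,W_{p_1}(\mu,\nu)^{\vartheta},\qquad\frac1p=\frac{1-\vartheta}{p_0}+\frac{\vartheta}{p_1},\quad 0<\vartheta<1.\tag{4}$$

In the next three statements, $E=\mathbb R^d$ carries an arbitrary norm and $\nu=e^{-V}dx$ is a log-concave probability measure. We write $x_s=(1-s)x+sy$.

**Lemma 4.** *Let $t\ge0$, and let $\alpha_0,\alpha_1\le\nu$ be measures of equal positive mass. Some optimal plan $\pi$ between them for the cost $(\|x-y\|-t)_+$ satisfies $\alpha_s:=(x_s)_\#\pi\le\nu$ for all $s\in[0,1]$. For every Lipschitz $f$, this plan satisfies*

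$$|f(x)-f(y)|\le\|x-y\|\int_0^1\|\nabla f(x_s)\|_*\,ds\qquad\pi\text{-a.e.}\tag{5}$$

*Proof.* First let $\pi$ be optimal for a cost $\theta(x-y)$, with $\theta$ smooth and $aI\le\nabla^2\theta\le bI$ for some $a,b>0$. Restrictions of optimal plans are optimal, so by monotone convergence we may assume that $\pi$ has compact support.

By [8], $\pi$ is induced by a map $T(x)=x-\nabla\theta^*(\nabla\psi(x))$. Here $\theta^*$ is the convex conjugate, and $\psi(x)=\inf_y\{\theta(x-y)-\chi(y)\}$ for some $\chi$, with the infimum attained at $y=T(x)$ for $\alpha_0$-a.e. $x$. Reversing the roles of the marginals shows that $T$ is injective on a set of full $\alpha_0$-measure.

The function $\psi$ is semiconcave, hence twice differentiable a.e. For $\alpha_0$-a.e. $x$ we have $\nabla^2\psi(x)\le M:=\nabla^2\theta(x-T(x))$. Thus $DT=M^{-1}(M-\nabla^2\psi)$ has real eigenvalues $\lambda_i\ge0$, and $T_s=(1-s)\mathrm{Id}+sT$ satisfies

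$$\det DT_s=\prod_i(1-s+s\lambda_i)\ge(\det DT)^s.$$

For $0<s<1$, the map $T_s$ is also injective on a set of full measure. Indeed, suppose $(x,y)$ and $(x',y')$ are distinct points of the support of $\pi$ with $x_s=x'_s$. Then $z=x-y$ and $z'=x'-y'$ differ, while $x-y'=sz+(1-s)z'$ and $x'-y=sz'+(1-s)z$. By strict convexity, exchanging $y$ and $y'$ lowers the cost, contradicting cyclical monotonicity.

The change of variables formula [2, Lemma 5.5.3] now shows that $\det DT>0$ $\alpha_0$-a.e., and that $\alpha_s$ has a density $a_s$ with

$$a_s(T_sx)=\frac{a_0(x)}{\det DT_s(x)}\le a_0(x)^{1-s}a_1(Tx)^s\le e^{-(1-s)V(x)-sV(Tx)}\le e^{-V(T_sx)}.$$

Hence $\alpha_s\le\nu$.

For $\theta_0(z)=(\|z\|-t)_+$, mollify at scale $\delta$ and add $\delta|z|^2$. This gives a cost of the above kind, which differs from $\theta_0$ by $O(\delta(1+|z|^2))$. Since $\nu$ has a second moment, any weak limit point of the optimal plans as $\delta\to0$ is optimal for $\theta_0$. The bound $\alpha_s\le\nu$ passes to the limit.

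Finally, by Rademacher's and Fubini's theorems, for $\pi$-a.e. $(x,y)$ the function $f$ is differentiable at $x_s$ for a.e. $s$. This gives (5). □

For Lipschitz $f$, define the *excess* $e(f)=\int(\|\nabla f\|_*-1)_+\,d\nu$.

**Lemma 5.** *For every Lipschitz $f$ there is a 2-Lipschitz $\tilde f$ with $\int\|\nabla(f-\tilde f)\|_*\,d\nu\le7e(f)$.*

*Proof.* Let $\tilde f$ minimize $\int|f-\tilde f|\,d\nu$ among 2-Lipschitz functions. It exists by the Arzelà–Ascoli theorem and Fatou's lemma. We claim that

$$\nu(f\ne\tilde f)\le2e(f).\tag{6}$$

We may assume that the minimum $\delta$ is positive. In $L^1(\nu)$, separate the convex set of 2-Lipschitz functions from the open ball of radius $\delta$ about $f$. This gives $w$ with $\|w\|_{L^\infty(\nu)}=1$ and

$$\int wu\,d\nu\le\int wf\,d\nu-\delta\quad\text{for all 2-Lipschitz }u.$$

Taking $u$ constant gives $\int w\,d\nu=0$. For $u=\tilde f$ equality must hold. Therefore $w=\operatorname{sign}(f-\tilde f)$ a.e. on $\{f\ne\tilde f\}$, and $\tilde f$ maximizes the left-hand side.

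The measures $\alpha_0=w_+\nu$ and $\alpha_1=w_-\nu$ are mutually singular and bounded by $\nu$. They have a common mass $m>0$, and $\nu(f\ne\tilde f)\le2m$. Let $\pi$ be the plan of Lemma 4 with $t=0$. As $\tilde f/2$ solves the dual problem, $\tilde f(x)-\tilde f(y)=2\|x-y\|$ holds $\pi$-a.e. Moreover $f\ge\tilde f$ $\alpha_0$-a.e. and $f\le\tilde f$ $\alpha_1$-a.e., so

$$f(x)-f(y)\ge2\|x-y\|>0\qquad\pi\text{-a.e.}$$

Dividing (5) by $\|x-y\|$ and integrating gives

$$2m\le\int_0^1\!\!\int\|\nabla f\|_*\,d\alpha_s\,ds\le m+e(f),$$

which proves (6).

Now $\nabla(f-\tilde f)$ vanishes a.e. on $\{f=\tilde f\}$, and elsewhere its norm is at most $(\|\nabla f\|_*-1)_++3$. Integrating and using (6) gives the bound $e(f)+6e(f)$. □

Next we treat the two extreme costs together, for a measure comparable to $\nu$.

**Proposition 6.** *Let $\tilde\nu$ be a probability measure with $\nu/3\le\tilde\nu\le2\nu$. Suppose that some coupling of $\tilde\nu$ and $\nu$ has displacement at most $t>0$. Then some coupling of $\tilde\nu$ and $\nu$ satisfies both $\|X-Y\|\le42t$ a.s. and $\mathbb E\|X-Y\|\le2W_1(\tilde\nu,\nu)$.*

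*Proof.* Write $W=W_1(\tilde\nu,\nu)$. Apply Lemma 4 to $\tilde\nu/2$ and $\nu/2$. The optimal cost is zero, so $\|x-y\|\le t$ $\pi$-a.e. By (5), every Lipschitz $u$ satisfies $\int u\,d(\nu-\tilde\nu)\le2t\int\|\nabla u\|_*\,d\nu$. Splitting $f=\tilde f+(f-\tilde f)$ as in Lemma 5, we obtain

$$\int f\,d(\nu-\tilde\nu)\le2W+14t\,e(f)\quad\text{for all Lipschitz }f.\tag{7}$$

Put $R=42t$. Let $c(x,y)=\|x-y\|$ if $\|x-y\|\le R$, and $c(x,y)=\infty$ otherwise. Take bounded Lipschitz $f,\psi$ admissible in (2), and set

$$f_r(x)=\max_{\|z\|\le r}\{f(x+z)-\|z\|\},\qquad0\le r\le R.$$

Then $f_0=f$ and $f_R\le\psi$, and $f_r(x)$ is Lipschitz in $(r,x)$. For $\|z\|\le s$ we have $f_{r+s}(x)\ge f_r(x+z)-\|z\|$. Hence $\partial_rf_r\ge(\|\nabla f_r\|_*-1)_+$ a.e.

Let $\nu_r=(1-r/R)\nu+(r/R)\tilde\nu$, so that $\nu_r\ge\nu/3$. The function $\Phi(r)=\int f_r\,d\nu_r$ is Lipschitz. By (7), for a.e. $r$,

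$$\Phi'(r)\ge\frac13e(f_r)-\frac1R\int f_r\,d(\nu-\tilde\nu)\ge-\frac{2W}R.$$

Therefore $\int f\,d\nu-\int\psi\,d\tilde\nu\le\Phi(0)-\Phi(R)\le2W$. By (2), the optimal cost for $c$ is at most $2W$. □

The key step says that large displacements can be cut off without changing the law.

**Proposition 7.** *Let $\nu$ be log-concave on a finite-dimensional normed space, let $Y,Y^*\sim\nu$ be coupled, and let $t>0$. Put $D=\|Y-Y^*\|$ and $\varepsilon=\mathbb E[D\mathbf 1_{D>t}]$. Then there is $Y'\sim\nu$ with*

$$\|Y'-Y^*\|\le43t\ \text{ a.s.},\qquad\mathbb E\|Y'-Y\|\le5\varepsilon.$$

*Proof.* Passing to the affine hull of its support, we may assume that $\nu$ has a density. Let $B=\{D>t\}$ and $S=\{y:\mathbb P(B\mid Y=y)>1/2\}$. Then $\nu(S)\le2\mathbb P(B)\le2\varepsilon/t$.

Let $H$ be an independent event of probability $1/3$. Define $\tilde Y=Y^*$ on $B\cup(H\cap\{Y^*\in S\})$, and $\tilde Y=Y$ otherwise. Then

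$$\|\tilde Y-Y^*\|\le t,\qquad\mathbb E\|\tilde Y-Y\|\le\varepsilon+t\nu(S)/3\le5\varepsilon/3.$$

The law $\tilde\nu$ of $\tilde Y$ is at most $2\nu$, because $\tilde Y\in\{Y,Y^*\}$. For measurable $F\subset S$,

$$\tilde\nu(F)\ge\mathbb P(H,\,Y^*\in F)=\nu(F)/3,$$

and for $F$ disjoint from $S$,

$$\tilde\nu(F)\ge\mathbb P(H^c,\,B^c,\,Y\in F)\ge\tfrac23\cdot\tfrac12\,\nu(F).$$

So Prop. 6 applies. Gluing gives $Y'\sim\nu$ with $\|Y'-\tilde Y\|\le42t$ and $\mathbb E\|Y'-\tilde Y\|\le10\varepsilon/3$. The triangle inequality concludes. □

*Proof of Theorem 2.* Let $k(t)=\min\mathbb E(\|X'-Y'\|-t)_+$, the minimum being over couplings of $\mu$ and $\nu$. This function is continuous, non-increasing, and tends to $0$. It suffices to find one coupling with

$$\mathbb E(\|X-Y\|-C_0t)_+\le C_0k(t)\quad\text{for all }t\ge0.\tag{8}$$

Indeed, (8) is Definition 1 for the functions $(u-r)_+$, $r\ge0$. Every admissible $\phi$ is a constant plus an integral of these against a positive measure.

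*Finite dimension.* Put $t_0=0$ and write $k_j=k(t_j)$. As long as $k_{j-1}>0$, define

$$t_j=\min\{t\ge173\,t_{j-1}:k(t)\le k_{j-1}/2\}.$$

Either the sequence stops at some $k_j=0$, or $t_j\to\infty$, since $t_1>0$. Fix $X\sim\mu$, and choose $Y_j^*\sim\nu$ such that $(X,Y_j^*)$ attains $k_j$.

Starting from $Y_0=Y_0^*$, we construct $Y_j\sim\nu$ with

$$\|Y_j-Y_j^*\|\le172\,t_j,\qquad\mathbb E\|Y_j-Y_{j-1}\|\le15\,k_{j-1}.\tag{9}$$

Given $Y_{j-1}$, let $D=\|Y_{j-1}-Y_j^*\|$. Since $173\,t_{j-1}\le t_j$, the triangle inequality gives

$$D-2t_j\le(\|X-Y_{j-1}^*\|-t_{j-1})+(\|X-Y_j^*\|-t_j).$$

Hence $\mathbb E[D\mathbf 1_{D>4t_j}]\le2\,\mathbb E(D-2t_j)_+\le3k_{j-1}$. Prop. 7 with threshold $4t_j$ yields (9).

By (9), the $Y_j$ terminate at, or converge in $L^1$ to, some $Y\sim\nu$ with $\mathbb E\|Y-Y_j\|\le30k_j$. Consequently

$$\mathbb E(\|X-Y\|-173\,t_j)_+\le31\,k_j\quad\text{for every }j.\tag{10}$$

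If the sequence stops at $j$, this gives (8) for $t\ge t_j$. Every other $t$ lies in some interval $[t_{j-1},t_j)$, and there are two cases.

- If $k(t)>k_{j-1}/2$, then (10) for $j-1$ bounds the left side of (8) by $62k(t)$.
- Otherwise, the minimality of $t_j$ forces $t<173\,t_{j-1}$, and then $t_j=173\,t_{j-1}\le173\,t$. Now (10) for $j$ bounds the left side of (8) by $31k_j\le31k(t)$.

*Infinite dimension.* Choose unit functionals $\xi_i$ with $\|x\|=\sup_i|\xi_i(x)|$, and let $P_n=(\xi_1,\dots,\xi_n)\colon E\to\ell_\infty^n$. The image of $\nu$ under $P_n$ is log-concave, and passing to images does not increase $k$. By the finite-dimensional case and gluing, there are couplings $(X_n,Y_n)$ of $\mu$ and $\nu$ with

$$\mathbb E\big(\|P_m(X_n-Y_n)\|-C_0t\big)_+\le C_0k(t)\quad\text{for all }t\ge0,\ m\le n.$$

By lower semicontinuity, a weak limit point of these plans satisfies this inequality for every $m$. Monotone convergence as $m\to\infty$ gives (8). □

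When both marginals are Gaussian, the universal coupling can be compared with averages of its own copies, much as in Fernique's theorem.

**Corollary 8.** *There is an absolute constant $C$ such that any two distinct Gaussian measures $\mu,\nu$ on $E$ have a coupling with*

$$\mathbb E\exp\Big(\frac{\|X-Y\|^2}{C^2\,W_1(\mu,\nu)^2}\Big)\le2.$$

*Proof.* The means differ by at most $W_1=W_1(\mu,\nu)$, and centering at most doubles $W_1$. So assume both measures centered. Let $(X,Y)$ be $C_0$-universal. Put $D=\|X-Y\|$ and $\Lambda(\lambda)=\log\mathbb Ee^{\lambda D}$, which is finite. The sum of $n$ independent copies of $(X,Y)$, divided by $\sqrt n$, is again a coupling of $\mu$ and $\nu$. Therefore

$$\Lambda(\lambda)\le n\,\Lambda(C_0\lambda/\sqrt n),\qquad\lambda\ge0.\tag{11}$$

Choose $\lambda_0$ with $\Lambda(\lambda_0)=1$, and let $u=\lambda_0D$. Then $\mathbb Eu^2\le(\mathbb Eu\,\mathbb Eu^3)^{1/2}\le(6e\,\mathbb Eu)^{1/2}$. For $\delta=C_0/\sqrt n\le1$ we have $e^{\delta u}-1\le\delta u+\delta^2u^2+\delta^3e^u$. So (11) gives

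$$1\le C_0\sqrt n\,\mathbb Eu+C_0^2(6e\,\mathbb Eu)^{1/2}+eC_0^3/\sqrt n.$$

Fix $n$ so that the last term is at most $1/2$. Then $\mathbb Eu\ge c$ for an absolute $c>0$, and hence $1/\lambda_0\le\mathbb ED/c\le C_0W_1/c$.

For $\lambda\ge\lambda_0$, take $n=\lceil(C_0\lambda/\lambda_0)^2\rceil$ in (11) to get $\Lambda(\lambda)\le2(C_0\lambda/\lambda_0)^2$. Chernoff's bound gives $\mathbb P(D>r/\lambda_0)\le\exp(-r^2/(8C_0^2))$ for $r\ge4C_0^2$. Integrating this tail proves the claim. □

**Gaussian couplings.** We now ask whether a near-optimal coupling of two GPs can itself be a GP.

**Definition 9.** *For Gaussian $\mu,\nu$ on $E$ and $1\le p<\infty$, let $G_p(\mu,\nu)$ be the infimum of $\|X-Y\|_{L^p}$ over jointly Gaussian couplings. Let $\rho_p(E)$ be the supremum of $G_p/W_p$ over all pairs of distinct centered Gaussian measures on $E$.*

Centering loses little: $W_p$ is within a factor 3 of the distance between the means plus the $W_p$ distance between the centered measures. Note also that $\rho_p\ge1$, and that $\rho_p$ does not increase on passing to a closed subspace.

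Our second main theorem rests on Prop. 11 and Prop. 12.

**Theorem 10.** *For each $1\le p<\infty$, the ratio $\rho_p(E)$ is finite if and only if $E$ is $K$-convex. Moreover:*

*(a) For $1<p<\infty$ and every $E$,*

$$K_p(E)\le\rho_p\big(L^p([0,1];E)\big)\le2K_p(E).$$

*In particular, $\kappa_p\kappa_{p'}\le\rho_p(L^p[0,1])\le2\kappa_p\kappa_{p'}$.*

*(b) For $d\ge2$, both $\rho_2(\ell_1^d)$ and $\rho_2(\ell_\infty^d)$ lie between two positive absolute multiples of $\sqrt{\log d}$.*

The upper bounds come from a Procrustes formula. For $p=2$ in Hilbert space it is an identity [14].

**Proposition 11.** *Let $1<p<\infty$, let $E$ be $K$-convex, and let $\mu,\nu$ be centered Gaussian with factors $A,B$. Then*

$$W_p(\mu,\nu)\le G_p(\mu,\nu)\le\inf_{U\text{ orthogonal}}N_p(A-BU)\le2K_p(E)\,W_p(\mu,\nu).$$

*Proof.* The pair $(Ag,BUg)$ is a Gaussian coupling, so only the last inequality needs proof. By gluing, any coupling can be written as $(Ag,Bh)$, where $g$ and $h$ are standard normal sequences with some joint law. Replace their even coordinates by fresh independent normals, which does not change the coupling.

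Define a contraction $T$ on $\ell_2$ by $\langle Te_i,e_j\rangle=\mathbb E[g_ih_j]$. The kernels of $T$ and $T^*$ are both infinite-dimensional. Hence there is a polar decomposition $T=UP$ with $U$ orthogonal and $P\ge0$.

For $Z=Ag-Bh$ we have $\mathbb E[g_iZ]=(A-BT)e_i$ and $\mathbb E[h_jZ]=(AT^*-B)e_j$. By (3), both $N_p(A-BT)$ and $N_p(AT^*-B)$ are at most $K_p(E)\|Z\|_{L^p}$. Now

$$(A-BU)(I+P)=(A-BT)+(AT^*-B)U.$$

Since $\|(I+P)^{-1}\|\le1$, inequality (1) gives $N_p(A-BU)\le2K_p(E)\|Z\|_{L^p}$. □

For the lower bounds, we hide a non-Gaussian displacement in directions where both GPs have a large variance.

**Proposition 12.** *Let $1\le p<\infty$, and let $Q$ be a bounded linear map from $E$ to a finite-dimensional space. Let $\Xi\in L^p$ be any $E$-valued random vector such that $Q\Xi$ is centered Gaussian and not a.s. zero. Then*

$$\rho_p(E)\,\|\Xi\|_{L^p}\ge\inf\big\{\|Z\|_{L^p}:Z\text{ centered Gaussian in }E,\ QZ\overset{d}{=}Q\Xi\big\}.$$

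*Proof.* Multiplying by an independent random sign, assume $\mathbb E\Xi=0$. Let $X_0$ be the image of $Q\Xi$ under a linear right inverse of $Q$, defined on its range. Then $X_0$ is centered Gaussian, and $X_0-\Xi$ is centered with values in $\ker Q$.

Given $\varepsilon>0$, approximate $X_0-\Xi$ within $\varepsilon$ in $L^p$ by a centered random vector $b$ taking finitely many values in $\ker Q$. Thus $\|X_0-b\|_{L^p}\le\|\Xi\|_{L^p}+\varepsilon$. Give the span $F$ of these values a Euclidean structure, and let $\gamma$ be an independent standard Gaussian vector in $F$. For $R>0$, let

$$\mu_R=\operatorname{Law}(X_0+R\gamma),\qquad\beta_R=\operatorname{Law}(b+R\gamma),\qquad\nu_R=\operatorname{Law}(R\gamma).$$

If $(X,Y)$ is a Gaussian coupling of $\mu_R$ and $\nu_R$, then $Z=X-Y$ is admissible in the infimum above. So $G_p(\mu_R,\nu_R)$ is at least that infimum. On the other hand,

$$W_p(\mu_R,\nu_R)\le\|\Xi\|_{L^p}+\varepsilon+W_p(\beta_R,\nu_R).$$

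It remains to show that the last term vanishes as $R\to\infty$. For 1-Lipschitz $f$ on $F$, the function $z\mapsto\mathbb Ef(z+R\gamma)$ has Hessian $R^{-1}\mathbb E[\nabla f(z+R\gamma)\gamma^{\top}]$. This is $O(1/R)$, uniformly in $z$ and $f$. Since $\mathbb Eb=0$, Taylor's formula gives $W_1(\beta_R,\nu_R)=O(1/R)$. Also $W_\infty(\beta_R,\nu_R)\le\|b\|_{L^\infty}$. By (4), $W_p(\beta_R,\nu_R)\to0$. □

*Proof of Theorem 10.* *Upper bounds.* Prop. 11 gives $\rho_p(E)\le2K_p(E)$ for $p>1$. For $p=1$, use $G_1\le G_2\le2K_2(E)W_2$ and the bound $W_2\le CW_1$ from Corollary 8.

By Fubini's theorem, $K_p(L^p([0,1];E))=K_p(E)$. For scalar $Z$, the left side of (3) is $\kappa_p|a|$, where $a_i=\mathbb E[g_iZ]$. Hölder's inequality gives $|a|\le\kappa_{p'}\|Z\|_{L^p}$, with equality for $Z=|g_1|^{p'-1}\operatorname{sign}g_1$. So $K_p(\mathbb R)=\kappa_p\kappa_{p'}$.

In $\ell_\infty^d$, the sum in (3) is a centered Gaussian vector whose coordinates have variance at most $\|Z\|_{L^2}^2$. Hence $K_2(\ell_\infty^d)=O(\sqrt{\log d})$. The projection in (3) is self-adjoint, so $K_2(\ell_1^d)=K_2(\ell_\infty^d)$.

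For the lower bounds we apply Prop. 12 three times, with $g$ now a standard Gaussian vector in $\mathbb R^m$.

*The space $\ell_1^d$.* Let $x_1,\dots,x_d$ be a $\frac12$-net of the unit sphere of $\mathbb R^m$, with $d\le5^m$, and put $Qz=\sum_jz_jx_j$. By successive approximation there is a measurable $\Xi=\Xi(g)$ with $Q\Xi=g$ and $\|\Xi\|\le2|g|$. If $Z$ is centered Gaussian and $QZ$ is standard, then

$$m=\sum_j\mathbb E[Z_j\langle x_j,QZ\rangle]\le\sum_j\|Z_j\|_{L^2}=\mathbb E\|Z\|/\kappa_1.$$

Thus $\rho_p(\ell_1^d)\ge c_p\sqrt m$, with $c_p>0$ depending only on $p$. By Pisier's theorem, it follows that $\rho_p(E)=\infty$ whenever $E$ is not $K$-convex.

*The space $\ell_\infty^d$.* Let $d=2^m$, index the coordinates by $\omega\in\{-1,1\}^m$, and put $Qz=2^{-m}\sum_\omega z(\omega)\omega$. By Khintchine's inequality, the average of $|\langle a,\omega\rangle|$ over $\omega$ is at least $|a|/2$. By duality, there is again a measurable $\Xi$ with $Q\Xi=g$ and $\|\Xi\|\le2|g|$.

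Let $Z$ be centered Gaussian with $h=QZ$ standard. Then $\mathbb E[Z\mid h]=\sum_kh_kz_k$, where $Qz_k=e_k$. Evaluate this vector at $\omega=\operatorname{sign}h$, which is uniform and independent of $(|h_k|)_k$:

$$\mathbb E\|Z\|\ge\mathbb E\sum_k|h_k|\,\omega_kz_k(\omega)=\kappa_1m.$$

Thus $\rho_p(\ell_\infty^d)\ge c_p\sqrt m$. Together with monotonicity in $d$, this proves (b).

*The space $L^p([0,1];E)$.* Let $\eta$ be standard Gaussian in $\mathbb R^n$. By conditioning and density, it suffices to test (3) on variables $v(\eta)$, where $v$ is bounded and continuous with values in a finite-dimensional $E_0\subset E$. Fix such a $v$, with some $\mathbb E[\eta_iv(\eta)]\ne0$.

For $m>n$, let $\Omega$ be the set of $n\times m$ matrices $\omega$ with orthonormal rows, with its uniform probability measure. Then $L^p(\Omega;E_0)$ embeds isometrically in $L^p([0,1];E)$. On it, define $(Qz)_{ik}=\mathbb E_\omega[\omega_{ik}z(\omega)]$.

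For a unit vector $u\in\mathbb R^m$, the law of $\zeta=\sqrt m\,\omega u$ does not depend on $u$. It has $\mathbb E|\zeta|^2=n$ and converges to the law of $\eta$ as $m\to\infty$. Hence $x_i:=\mathbb E[\zeta_iv(\zeta)]$ converges to $\mathbb E[\eta_iv(\eta)]$. Take $m$ so large that some $x_i\ne0$, and set

$$\Xi(\omega)=\frac{|g|}{\sqrt m}\,v\Big(\sqrt m\,\omega\frac g{|g|}\Big).$$

Invariance under $\omega\mapsto\omega(2uu^\top-I)$ gives $\mathbb E_\omega[\omega_{ik}\mid\omega u]=(\omega u)_iu_k$. Therefore $(Q\Xi)_{ik}=g_kx_i/m$, so $Q\Xi$ is centered Gaussian. Also $\|\Xi\|_{L^p}\to\|v(\eta)\|_{L^p}$ as $m\to\infty$.

Let $Z$ be centered Gaussian with $QZ\overset d=Q\Xi$. Then $(QZ)_{ik}=h_kx_i/m$ for a standard Gaussian vector $h$ that is a linear function of $Z$. Write $\mathbb E[Z\mid h]=\sum_kh_kz_k$, so that $\mathbb E_\omega[\omega_{ik}z_k(\omega)]=x_i/m$. Using Jensen's inequality, then (1) with the contraction $\omega^\top$, then Jensen's inequality in $\omega$,

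$$\|Z\|_{L^p}^p\ge\mathbb E_\omega\mathbb E\Big\|\sum_kh_kz_k(\omega)\Big\|^p\ge\mathbb E_\omega\mathbb E\Big\|\sum_i\eta_i\sum_k\omega_{ik}z_k(\omega)\Big\|^p\ge\mathbb E\Big\|\sum_i\eta_ix_i\Big\|^p.$$

Apply Prop. 12, let $m\to\infty$, and take the supremum over $n$ and $v$. This gives the lower bound in (a). □

## 4 Examples

We first check that the hypotheses of Theorem 2 are needed, and then return to uncertain curves.

**The role of the hypotheses.** In the plane with the $\ell_1$ norm, let $x_0,\dots,x_N$ be the consecutive lattice points on the U-shaped path $(n,0)\to(0,0)\to(0,k)\to(n,k)$, so that $N=2n+k$. Let $\mu$ be uniform on $x_0,\dots,x_{N-1}$, and $\nu$ uniform on $x_1,\dots,x_N$. Shifting along the path gives $W_\infty\le1$. Moving only $x_0$ to $x_N$ gives $W_1\le k/N$.

A $C$-universal coupling with $C<k$ moves points by less than $k$, and at such distances $\|x_i-x_j\|=|i-j|$. The mean index rises by one, so the mean displacement is at least $1$. This forces $1\le Ck/N$, which fails for large $n$. Without log-concavity, therefore, no constant works, even in the plane.

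Convexity of the cost is needed as well. Let $\nu$ be uniform on $[0,1]$, and let $\mu$ be its shift by a small $\delta$. Some coupling has $\mathbb P(X\ne Y)=\delta$, but $|X-Y|\le C\delta$ forces $\mathbb P(X\ne Y)\ge1/C$.

**Curves in $L^p$.** Let $1<p<\infty$, and consider centered GPs in $L^p[0,1]$ with factors $A,B$. Put $a(x)=((Ae_i)(x))_i$, so that the first covariance function is $\langle a(x),a(x')\rangle$, and define $b(x)$ likewise. Prop. 11 reads

$$\frac{\Pi}{2\kappa_{p'}}\le W_p\le\kappa_p\,\Pi,\qquad\Pi=\inf_{U\text{ orthogonal}}\Big(\int_0^1|a(x)-Ub(x)|^p\,dx\Big)^{1/p}.$$

On a finite grid, with square factors, the minimization over $U$ can be replaced by a convex problem. The identity in the proof of Prop. 11 holds for every square matrix $T$. So the unconstrained infimum of $N_p(A-BT)+N_p(AT^*-B)$ lies between $\inf_UN_p(A-BU)$ and twice that value.

**Confidence bands.** Let $E=C[0,1]$, and suppose a band contains the whole path of one GP with probability $1-\alpha$. Widen it on each side by $CW_1\sqrt{\log(2/\delta)}$, where $W_1$ is the distance to a second GP. By Corollary 8, the widened band contains the path of the second GP with probability at least $1-\alpha-\delta$. Markov's inequality alone would require a widening of $W_1/\delta$.

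**Significance.** In the supremum norm, any two GPs can be coupled so that their maximal deviation has Gaussian tails on the scale of $W_1$. By Theorem 10, this coupling cannot in general be jointly Gaussian. A computation that optimizes only over Gaussian couplings is thus reliable, up to a constant, in $L^q$ for $1<q<\infty$. In the supremum norm it can overstate the distance by an unbounded factor as the grid is refined.

## 5 Discussion and future work

The quadratic $L^2$ theory of GPs offers a canonical coupling, and that coupling is Gaussian. Up to constants, the first feature extends to all norms and all convex increasing costs, and needs only one log-concave marginal. For each fixed finite $p$, the second extends precisely to the $K$-convex norms.

Three questions remain open. The constant $173^2$ has not been optimized, and we do not know its best value. Outside $K$-convex spaces, we have no explicit formula for $W_1$ between GPs that is accurate up to a constant. Finally, for centered GPs, let $\sigma$ be the largest difference between their standard deviations along a unit functional. We do not know whether $W_p$ is always of order $W_1+\sigma\sqrt p$, which would be a Gaussian concentration inequality for optimal transport.
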